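\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Pk}{P^{\mathrm{rank}}}
\newcommand{\Pw}{P^{\mathrm{wrc}}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\begin{center}
{\Large The Optimal Power of Rank Tests and of Weighted\\[4pt]
Rank Correlations under a Common Shock}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We find the exact asymptotic power envelope of rank tests of independence against the Cuadras--Aug\'e copulas and other common shock alternatives, for any number of rankings. For two rankings the problem is not locally asymptotically normal: the rank likelihood ratio converges to the partition function of a continuum directed polymer. For the Fr\'echet mixture the envelope is given by the one-point law of the KPZ equation. We also find the exact envelope of weighted rank correlation tests with arbitrary weights. It is strictly smaller, and their Pitman efficiency at level $\alpha$ is of order $(\log(1/\alpha))^{-1/3}$. For three rankings the limit is a polymer in Poisson noise. Against a shock common to four or more rankings, ranks are as powerful as the original data with known margins.
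\end{abstract}

\section{Introduction}

Suppose that several judges rank the same $n$ candidates. Their opinions are mostly unrelated, but occasionally one outstanding achievement determines the score that every judge gives to a candidate. Such a common shock produces agreement, particularly near the top of the lists. Weighted rank correlation (WRC) measures were designed to detect agreement in one part of a ranking, and the basic question about them is how the weights should be chosen. Iman and Conover \cite{IC} used Savage scores, and Blest \cite{Blest} used a quadratic weight. Sanatgar, Dolati and Amini \cite{SDA} introduced a class $\nu_{n,p}$ with polynomial weights and compared its members by Pitman efficiency. For the Cuadras--Aug\'e family, their best statistic has efficiency $1.127$ relative to Spearman's rho. They also proposed the case of more than two rankings for further study.

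For smooth alternatives the choice of weights is well understood. In the theory of H\'ajek and \v{S}id\'ak \cite{HSS}, the score function yields a linear rank statistic that is asymptotically most powerful. Genest and Verret \cite{GV} derived locally most powerful rank tests for copula models. Hoff, Niu and Wellner \cite{HNW} proved local asymptotic normality of the rank likelihood for Gaussian copulas. A common shock puts mass on the diagonal, so these results do not apply. The closest work is that of Arias-Castro, Huang and Verzelen \cite{AHV}. They gave a rank test that detects a sufficiently correlated Gaussian component of proportion $n^{-\beta}$ when $\beta<3/4$, and left open what ranks can do beyond that exponent. To our knowledge, neither the limit experiment nor the optimal power has been found for a singular family of this kind.

The limit obtained here is known in another subject. Alberts, Khanin and Quastel \cite{AKQ} constructed the continuum directed polymer, whose free energy solves the Kardar--Parisi--Zhang (KPZ) equation. Amir, Corwin and Quastel \cite{ACQ} computed its law. Quastel, Ram\'irez and Vir\'ag \cite{QRV}, following Shamov \cite{Shamov}, represented the partition function as the density of a randomly shifted white noise, and Kim and Lamacraft \cite{KL} studied a planted polymer as an inference problem. We borrow from \cite{QRV} the idea of proving convergence through the shift and a second moment. Pinsky \cite{Pinsky} studied a related second moment for increasing subsequences.

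This paper determines the best power of all rank tests (Theorem \ref{main}) and the best power of all WRC tests (Theorem \ref{wrc}). It shows that no choice of weights closes the gap between them, and that the loss of efficiency is unbounded at small levels (Theorem \ref{eff}). The envelope of rank tests is then found for every number of rankings (Theorem \ref{many}). The polymer arises because ranking bends the diagonal into an unobserved Brownian bridge. A WRC measure must fix its weights in advance, whereas the likelihood ratio can follow the bridge.

The alternatives are described in Section 2 and the limiting likelihood ratio in Section 3. Convergence is proved in Section 4. Section 5 treats the power and efficiency of WRC tests, Section 6 treats three or more rankings, and Section 7 contains closing comments.

\section{The Common Shock Alternatives}

Consider a sample of $n$ items from a distribution on $[0,1]^m$ with continuous margins, and let $\cR\subset\{1,\dots,n\}^m$ be the set of their rank vectors. A rank test is a function of $\cR$ with values in $[0,1]$. For $m=2$ we write $\cR=\{(i,S_i):i\le n\}$. Under the independence copula $\Pi$, any $k$ cells that differ pairwise in every coordinate all belong to $\cR$ with probability $(n)_k^{1-m}$, where $(n)_k=n(n-1)\cdots(n-k+1)$. Expectation under independence is denoted by $E_0$.

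For $J\subset\{1,\dots,m\}$ with $|J|\ge2$, consider the points whose coordinates in $J$ all equal $t$ and whose other coordinates form a vector $v$. Let $M_J$ be a measure on these points with a bounded density $w_J(t,v)\ge0$ and total mass $\lambda_J$. With $\Lambda=\sum_J\lambda_J$, put
\begin{equation}\label{model}
F_\theta=(1-\theta\Lambda)\Pi+\theta\sum_JM_J .
\end{equation}
An item drawn from the component $M_J$ is called \emph{shocked}, of type $J$. We call $\{C_\theta\}$ a \emph{common shock family} if its squared Hellinger distance from some family \eqref{model} is $O(\theta^2)$. We will always have $n\theta^2\to0$. The two samples are then at total variation distance $o(1)$, so all proofs can be given for $F_\theta$.

\begin{example}
The Fr\'echet mixture $(1-\theta)\prod_ju_j+\theta\min_ju_j$ has the form \eqref{model}, with $w_J=1$ for $J=\{1,\dots,m\}$ and $w_J=0$ otherwise.
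\end{example}

\begin{example}\label{CA}
The Cuadras--Aug\'e copula $(\prod_ju_j)^{1-\theta}(\min_ju_j)^\theta$ is the law of $U_j=\max(V_j^{1/(1-\theta)},V_0^{1/\theta})$, where $V_0,\dots,V_m$ are independent and uniform. Its absolutely continuous part has density $\prod(1-\theta)u_j^{-\theta}$, the product omitting the smallest coordinate. The part on which exactly the coordinates in $J$ are tied has density
\[
\theta\,w_J(t,v)\,t^{-\theta(|J|-1)}\prod_{j\notin J}(1-\theta)v_j^{-\theta},
\qquad w_J(t,v)=t^{|J|-1}\prod_{j\notin J}I(v_j>t).
\]
The ratios of these densities to those of \eqref{model} are $1+O(\theta)$ in $L^2(\Pi)$ and $L^2(M_J)$, respectively. Hence this is a common shock family. For $m=2$ the density on the diagonal is $w(t)=t$.
\end{example}

Let $L_n$ be the likelihood ratio of $\cR$ with respect to independence, and let $q_n$ be its quantile function under independence. By the Neyman--Pearson lemma, the largest power of a rank test of level $\alpha\in(0,1)$ is
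\begin{equation}\label{NP}
\Pk_n(\alpha)=1-\int_0^{1-\alpha}q_n(u)\,du .
\end{equation}
The integrand is at most $1/\alpha$. Thus \eqref{NP} passes to the limit whenever $L_n$ converges in law under independence.

Let $A\subset\cR$ consist of the rank vectors of the shocked items. Permuting one coordinate among the other items changes neither $A$ nor the law of the sample. Therefore, given $A$, the configuration $\cR$ is uniform among those containing $A$, and
\begin{equation}\label{LR}
L_n(\cR)=E_A\big[(n)_{|A|}^{m-1}\,I(A\subset\cR)\big].
\end{equation}
To describe $A$, put $j_0=\min J$ and rescale $x\in\R^m$ by
\[
\chi_J(x)=\Big(\frac{x_{j_0}}n,\ \Big(\frac{x_j}n\Big)_{j\notin J},\
\Big(\frac{x_j-x_{j_0}}{\sqrt n}\Big)_{j\in J\setminus\{j_0\}}\Big).
\]
This map has Jacobian $n^{-m+(|J|-1)/2}$. A \emph{jittered} rank vector is a rank vector plus an independent uniform point of $(-1,0]^m$. Throughout, $B_1,\dots,B_m$ are independent standard Brownian bridges.

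\begin{lemma}\label{local}
Fix types $J_1,\dots,J_r$ with $\lambda_{J_l}>0$. Draw item $l\le r$ from $M_{J_l}/\lambda_{J_l}$, with parameters $(t_l,v_l)$. Place at most $n^{1/3}$ further items at fixed points and draw the remaining items from $\Pi$, all draws being independent. If $x_l$ is the jittered rank vector of item $l$, then $(\chi_{J_l}(x_l))_{l\le r}$ converges in total variation to
\begin{equation}\label{lim}
\Big(t_l,\ v_l,\ \big(B_j(t_l)-B_{\min J_l}(t_l)\big)_{j\in J_l\setminus\{\min J_l\}}\Big)_{l\le r},
\end{equation}
uniformly in the fixed points. Here the bridges are independent of the $(t_l,v_l)$.
\end{lemma}

\begin{proof}
Take any sequence of choices of the fixed points, and condition on the positions $u_1,\dots,u_r$ of the first $r$ items. The $m$ rankings are then independent. In ranking $j$, the ranks of these items are partial sums of a multinomial vector with $n-o(\sqrt n)$ trials, translated by $o(\sqrt n)$. The cell probabilities are the gaps determined by $u_{1j},\dots,u_{rj}$, and are almost surely positive. By the multinomial local limit theorem and Scheff\'e's lemma, the array $\xi_{lj}=(x_{lj}-nu_{lj})/\sqrt n$ converges in total variation to $(B_j(u_{lj}))$. By dominated convergence, this holds jointly with $(t_l,v_l)_{l\le r}$.

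To obtain $\chi_{J_l}(x_l)$, we translate $(t_l,v_l)$ by certain entries of $\xi/\sqrt n$ and then take differences of entries of $\xi$. The first operation changes the limiting joint density by $o(1)$ in $L^1$, by continuity of translation. The second does not depend on $n$.
\end{proof}

\section{The Limiting Likelihood Ratio}

In Sections 3--5 we take $m=2$ and assume that the density $w$ on the diagonal is continuous and not identically zero. Let $b=B_2-B_1$, and let $W$ be an independent Gaussian white noise on $[0,1]\times\R$. We identify $W$ with its coordinates in an orthonormal basis from $C_c$, the continuous functions of compact support. Put
\[
\mu(f)=\int_0^1w(t)f(t,b(t))\,dt .
\]
In the limit experiment, with parameter $h\ge0$, one observes $Y=W+h\mu$ but not $b$.

Let $p_{\bt}$ be the density of $(b(t_1),\dots,b(t_r))$, and let $\varphi_r(\bt,\mathbf y)=p_{\bt}(\mathbf y)\prod_lw(t_l)$. On the simplex $\Sigma_r=\{0=t_0<t_1<\dots<t_r<t_{r+1}=1\}$ put $D(\bt)=\prod_{l=0}^r(t_{l+1}-t_l)^{-1/2}$. Gaussian and Dirichlet integrals give
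\begin{equation}\label{dir}
\int p_{\bt}^2\,d\mathbf y=(8\pi)^{-r/2}D(\bt),\qquad
\int_{\Sigma_r}D^s\,d\bt=\frac{\Gamma(1-s/2)^{r+1}}{\Gamma((r+1)(1-s/2))}\quad(s<2).
\end{equation}
In particular $E|\mu(f)|\le\|\varphi_1\|\|f\|$, where $\|\cdot\|$ is the $L^2$ norm, so $\mu(f)$ is defined for all $f\in L^2$. With $I_r$ denoting the multiple Wiener integral, \eqref{dir} also shows that the series
\begin{equation}\label{Z}
Z_h=1+\sum_{r\ge1}\frac{h^r}{r!}I_r(\varphi_r)
\quad\text{converges in $L^2$, with}\quad
EZ_h^2=1+\sum_{r\ge1}\frac{h^{2r}}{r!}\|\varphi_r\|^2 .
\end{equation}
This is the partition function of the continuum directed polymer with inverse temperature $hw(t)$ at time $t$. For constant $w$, part (a) below is the shift representation of \cite{QRV}.

\begin{lemma}\label{shift}
Let $h>0$.
\begin{enumerate}
\item[(a)] $Z_h$ is the density of the law of $Y$ with respect to that of $W$.
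\item[(b)] $Z_h>0$ almost surely, and $\Pr(Z_h<c)>0$ for every $c>0$.
\item[(c)] For $g(t,y)=ye^{-y^2}$, both $Z_h(W+Ng)$ and $Z_h(W-Ng)$ tend to infinity almost surely as the integer $N\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f\in C_c$ we have $\langle\varphi_r,f^{\otimes r}\rangle=E\mu(f)^r$. Hence
\[
E[Z_he^{iW(f)}]=e^{-\|f\|^2/2}\sum_{r\ge0}\frac{(ih)^r}{r!}E\mu(f)^r=Ee^{iY(f)},
\]
which proves (a).

Let $H$ be a set of paths with $\Pr(b\in H)>0$, and let $Z^H$ be the density of $\Pr(Y\in\cdot\,,b\in H)$. For $f\in L^2$ and measurable $F\ge0$, two applications of the Cameron--Martin formula give
\[
E[F(W)Z^H(W+f)]=E[F(Y)I(b\in H)e^{h\mu(f)}].
\]
Thus, for almost every value $\omega$ of the white noise,
\begin{equation}\label{tilt}
Z^H(\omega+f)=Z_h(\omega)\,E[I(b\in H)e^{h\mu(f)}\mid Y=\omega].
\end{equation}
So $\{Z^H>0\}$ is invariant, up to null sets, under every Cameron--Martin shift. Such an event has probability zero or one \cite[Section 2.5]{Bog}, and this one has positive probability. Hence $Z_h>0$ and $\Pr(b\in H\mid Y=\omega)>0$ almost surely.

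Now use \eqref{tilt} with $H$ the whole path space. For a strictly positive $f$ it gives $Z_h(W-Nf)\to0$. The laws of $W-Nf$ and $W$ are equivalent, so (b) follows. Finally, $\mu(g)$ takes each sign with positive probability, and therefore with positive conditional probability. Equation \eqref{tilt} with $f=\pm Ng$ proves (c).
\end{proof}

For constant $w$ the law of $Z_h$ is known. Let $\cZ$ solve the stochastic heat equation $\partial_T\cZ=\frac12\partial_x^2\cZ+\xi\cZ$, where $\xi$ is space-time white noise and $\cZ(0,\cdot)=\delta_0$. Its logarithm is the narrow wedge solution of the KPZ equation. Put $\cZ_T=\sqrt{2\pi T}\cZ(T,0)$. The chaos expansion of $\cZ_T$ is \eqref{Z} for a standard bridge on $[0,T]$ with unit inverse temperature \cite{AKQ}. Suppose instead that the path is a bridge with variance rate $2$ and any fixed endpoints, on an interval of length $s$, and that $hw=\beta$ is constant. A shear, which preserves white noise, and Brownian scaling show that the likelihood ratio then has the null law of
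\begin{equation}\label{scale}
\cZ_T,\qquad T=\beta^4s/2 .
\end{equation}

We use three published facts. Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy point process, so that $\mathfrak a_1$ has the GUE Tracy--Widom distribution function $F_{\rm TW}$. By \cite{ACQ}, in the form given in \cite[Theorem 2.1 and Corollary 2.4]{BG},
\begin{equation}\label{airy}
Ee^{-u\cZ(T,0)e^{T/24}}=E\prod_{k\ge1}\frac1{1+ue^{(T/2)^{1/3}\mathfrak a_k}}\quad(u\ge0),
\qquad
\frac{\log\cZ_T+T/24}{(T/2)^{1/3}}\Rightarrow\mathfrak a_1
\end{equation}
as $T\to\infty$. By Das and Tsai \cite[Theorem 1.2]{DT},
\begin{equation}\label{mom}
\lim_{T\to\infty}T^{-1}\log E\cZ_T^p=(p^3-p)/24\qquad(p>0).
\end{equation}

\section{The Asymptotic Distribution of the Rank Likelihood}

Fix $h>0$ and let $\theta=hn^{-3/4}$. For a cell $x=(i,j)$ write $\hat x=(i/n,(j-i)/\sqrt n)$. For $f\in C_c$ define
\[
W_n(f)=n^{-1/4}\sum_xf(\hat x)\big(I(x\in\cR)-1/n\big).
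\]
The scores $n^{-1/4}f(\hat x)$ tend to zero uniformly, and their row and column means are $O(n^{-3/4})$. Hoeffding's variance formula and combinatorial central limit theorem \cite{Hoe} therefore give, under independence,
\begin{equation}\label{clt}
E_0W_n(f)^2\to\|f\|^2,\qquad W_n(f)\Rightarrow W(f).
\end{equation}
By linearity the convergence is joint in finitely many $f$. A \emph{cylinder function} $\Psi(W)$ is a bounded Lipschitz function of $(W(f_1),\dots,W(f_k))$, with orthonormal $f_1,\dots,f_k\in C_c$. Cylinder functions are dense among the square integrable functions of $W$.

Put $A^*=A$ if $|A|\le n^{1/3}$, and $A^*=\emptyset$ otherwise. Define $L_n^*$ by \eqref{LR} with $A^*$ in place of $A$. Since $E|A|=O(n^{1/4})$, we have $E_0|L_n-L_n^*|\to0$.

\begin{lemma}\label{second}
$\limsup_nE_0(L_n^*)^2\le EZ_h^2$.
\end{lemma}

\begin{proof}
Take two possible values of $A^*$, of sizes $k,k'\le n^{1/3}$, with $r$ cells in common. The null probability that $\cR$ contains both is either zero or $1/(n)_{k+k'-r}$. Moreover $(n)_k(n)_{k'}/(n)_{k+k'-r}\le(1+o(1))n^r$ uniformly. If $A'$ is an independent copy of $A^*$, it follows that
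\begin{equation}\label{rep}
E_0(L_n^*)^2\le(1+o(1))En^{|A^*\cap A'|}
\le(1+o(1))\sum_{r\ge0}n^r\sum_{|K|=r}\rho(K)^2,
\end{equation}
where $\rho(K)=\Pr(K\subset A^*)$.

We first bound $\rho$. Let $r\ge1$, and let $K$ have rows $\bi=(i_1<\dots<i_r)$ and corresponding columns $\bj$. For $\bt\in\Sigma_r$, let $\Pr_{\bt}$ refer to a sample whose first $r$ items are shocked at $t_1,\dots,t_r$ and whose other items have law $F_\theta$. If $\mathbf R,\mathbf S$ are the two rank vectors of the first $r$ items, then
\[
\rho(K)=(n)_r\theta^r\int_{\Sigma_r}
{\Pr}_{\bt}\big(\mathbf R=\bi,\ \mathbf S=\bj,\ |A|\le n^{1/3}\big)\prod_lw(t_l)\,d\bt .
\]
Condition on all first coordinates and on which items are shocked, with $|A|\le n^{1/3}$. The event $\mathbf S=\bj$ then prescribes how many of the $n'\ge n/2$ remaining uniform second coordinates fall in each gap of $\bt$. Write this multinomial vector as independent Poisson variables conditioned on their sum. A Poisson variable of mean $a$ has no atom larger than $a^{-1/2}$, and one of mean $n'$ equals $n'$ with probability at least $1/(e\sqrt{n'})$. So the conditional probability is at most $e(2/n)^{r/2}D(\bt)$.

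Below, $C$ denotes constants depending only on $w$ and $h$. Define a measure on $\Sigma_r$ by $\mathsf m_{\bi}(d\bt)=(n)_r\Pr_{\bt}(\mathbf R=\bi)\prod_lw(t_l)\,d\bt$. Then $\theta^r\mathsf m_{\bi}(\Sigma_r)$ is the probability that the items with first ranks $\bi$ are all shocked. Given the first coordinates, items are shocked independently with probabilities at most $C\theta$. Consequently
\begin{gather*}
\mathsf m_{\bi}(\Sigma_r)\le C^r,\qquad
\sum_{\bi}\mathsf m_{\bi}(d\bt)\le(Cn)^rd\bt,\\
\sum_{\bj}\rho(K)\le(C\theta)^r,\qquad
\rho(K)\le\Big(\frac{C\theta}{\sqrt n}\Big)^r\int D\,d\mathsf m_{\bi}.
\end{gather*}
For $s\in\{1,3/2\}$, H\"older's inequality now gives
\begin{equation}\label{bound}
\sum_{|K|=r}\rho(K)^{1+s}\le\big(C\theta^{1+s}n^{1-s/2}\big)^r\int_{\Sigma_r}D^s\,d\bt .
\end{equation}
Taking $s=1$ and using \eqref{dir}, we bound the $r$th term of \eqref{rep} by $C^r/\Gamma((r+1)/2)$, which is summable.

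It remains to find the limit of each term. Define $\varphi_{n,r}$ on $\R^{2r}$ to be $(\sqrt n/\theta)^r\rho(\{x_1,\dots,x_r\})$ on the product of the rescaled unit squares of distinct cells $x_1,\dots,x_r$, and zero elsewhere. Each rescaled square has area $n^{-3/2}$, so the $r$th term equals $h^{2r}\|\varphi_{n,r}\|^2/r!$. Also, $\varphi_{n,r}$ is $\Lambda^r(n)_r/n^r$ times the density of the rescaled jittered ranks of $r$ specified shocked items, restricted to the event $|A|\le n^{1/3}$. Lemma \ref{local}, applied conditionally on the other shocked items, shows that $\varphi_{n,r}\to\varphi_r$ in $L^1$. By \eqref{bound} with $s=3/2$, the sequence $\varphi_{n,r}$ is bounded in $L^{5/2}$. It therefore converges in $L^2$, and the lemma follows from \eqref{Z}.
\end{proof}

\begin{theorem}\label{main}
Let $m=2$ and $\theta=hn^{-3/4}$. For every cylinder function $\Psi$,
\begin{equation}\label{approx}
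\limsup_nE_0|L_n-\Psi(W_n)|\le\|Z_h-\Psi(W)\| .
\end{equation}
Hence $L_n\Rightarrow Z_h$ under independence, jointly for finitely many $h$. That is, the rank experiments converge to the experiment of observing $W+h\mu$. If $q_h$ is the quantile function of $Z_h$, then
\[
\Pk_n(\alpha)\longrightarrow\Pk(\alpha,h):=1-\int_0^{1-\alpha}q_h(u)\,du\ \in(\alpha,1).
\]
\end{theorem}

\begin{proof}
Let $S$ be a uniform permutation independent of $A^*$. For each $(i,j)\in A^*$ in turn, exchange the value in position $i$ with the value $j$. Each exchange turns a uniform permutation containing the previous cells into a uniform permutation that also contains $(i,j)$. The final configuration $\cR^*$ therefore has likelihood ratio $L_n^*$.

With probability at least $1-n^{-1/3}$, the permutation $S$ maps no row of $A^*$ to a column of $A^*$. The exchanges then involve disjoint pairs of positions. Besides $(i,j)$, an exchange affects only the cells $(i,S_i)$, $(S_j^{-1},j)$ and $(S_j^{-1},S_i)$. Each of these lies within $O(\sqrt n)$ of the diagonal with probability $O(n^{-1/2})$. So for $f\in C_c$, with probability tending to one,
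\begin{equation}\label{couple}
W_n(f)(\cR^*)=W_n(f)(S)+n^{-1/4}\sum_{x\in A}f(\hat x).
\end{equation}

The two terms on the right are independent. Let $N_j(t)$ count the unshocked items whose $j$th coordinate is at most $t$. By Donsker's theorem, $b_n=(N_2-N_1)/\sqrt n\Rightarrow b$. An item shocked at $t$ has $\hat x=(t+o_P(1),b_n(t))$, uniformly over such items. Given $|A|$, the shock positions are independent with density $w/\Lambda$, and are independent of $b_n$. Since $|A|/n^{1/4}\to h\Lambda$ in probability, Chebyshev's inequality shows that the last term of \eqref{couple} is
\[
h\int_0^1w(t)f(t,b_n(t))\,dt+o_P(1).
\]
Together with \eqref{clt} and Lemma \ref{shift}(a), this gives
\[
E_0[L_n^*\Psi(W_n)]\to E\Psi(W+h\mu)=E[Z_h\Psi(W)].
\]
Expanding the square and using Lemma \ref{second}, we obtain
\[
\limsup_nE_0\big(L_n^*-\Psi(W_n)\big)^2\le E\big(Z_h-\Psi(W)\big)^2 .
\]
This proves \eqref{approx}. Joint convergence follows from the density of cylinder functions, and convergence of the power follows from \eqref{NP}. The limit lies in $(\alpha,1)$ because $Z_h$ has mean one and, by Lemma \ref{shift}, is positive and not constant.
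\end{proof}

\begin{corollary}
For the bivariate Fr\'echet mixture with $\theta=hn^{-3/4}$, the limit $Z_h$ has the law of $\cZ_{h^4/2}$. For $u\ge0$,
\[
\lim_nE_0e^{-uL_n}=E\prod_{k\ge1}
\Big(1+u\sqrt\pi\,h^2\exp\big\{(h^4/4)^{1/3}\mathfrak a_k-h^4/48\big\}\Big)^{-1}.
\]
For fixed $\alpha$, as $h\to\infty$, the smallest limiting type II error satisfies
\[
\log\big(1-\Pk(\alpha,h)\big)=-\frac{h^4}{48}
+\Big(\frac{h^4}4\Big)^{1/3}\big(F_{\rm TW}^{-1}(1-\alpha)+o(1)\big).
\]
\end{corollary}

\begin{proof}
The first two assertions follow from \eqref{scale} and \eqref{airy}. For small $\delta>0$, the type II error lies between $\delta q_h(1-\alpha-\delta)$ and $q_h(1-\alpha)$. Apply the limit in \eqref{airy} to these quantiles and let $\delta\to0$.
\end{proof}

\begin{remark}
For the bivariate Cuadras--Aug\'e copula, $L_n$ can be computed exactly in $O(n^2)$ operations. Number both lists from the top, and put $c=\theta/(1-\theta)$. On the logarithmic scale in Example \ref{CA}, each item enters each list at rate $1$. At rate $c$ it receives a shock, which puts it on every list that does not yet contain it. When the lists have lengths $i$ and $j$, the total rate is
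\[
r_{ij}=2n-i-j+c\big(n-\#\{l\le i:S_l\le j\}\big).
\]
Set $r_{nn}=1$, $g_{00}=1/r_{00}$, and $g_{ij}=0$ if an index is negative. Summing over the last transition gives $L_n=(n!)^2g_{nn}$, where
\[
r_{ij}g_{ij}=\big(1+cI(S_i\le j)\big)g_{i-1,j}+\big(1+cI(S_j^{-1}\le i)\big)g_{i,j-1}+cI(S_i=j)g_{i-1,j-1}.
\]
\end{remark}

\section{Efficiency of Weighted Rank Correlation Tests}

The statistics $\sqrt n\,\nu_{n,p}$ of \cite{SDA}, including Spearman's rho, are asymptotically normal with scores of order $n^{-1/2}$. The exchanges in the proof of Theorem \ref{main} change them by $O(n^{-1/6})$, so their power at $\theta=hn^{-3/4}$ tends to their level. We therefore allow every possible weighting. A \emph{WRC test} is any convex combination of tests of the form
\begin{equation}\label{lin}
\phi_n=I(\nu_n>c_n),\qquad\nu_n=\sum_{i=1}^na_n(i,S_i).
\end{equation}
The real array $a_n$ is arbitrary and may depend on the level and the alternative. No asymptotic normality is assumed. Let $\Pw_n(\alpha)$ be the largest power of a WRC test of level $\alpha$.

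\subsection{The Best Attainable Power}

With $\Phi$ the standard normal distribution function and $z_a=\Phi^{-1}(1-a)$, put
\begin{equation}\label{G}
G_h(a)=\sup_{\|f\|\le1}E\,\Phi\big(h\mu(f)-z_a\big),\qquad0\le a\le1 .
\end{equation}
Let $\Pw(\cdot,h)$ be the least concave majorant of $G_h$.

\begin{theorem}\label{wrc}
Let $m=2$ and $\theta=hn^{-3/4}$. For all $h>0$ and $\alpha\in(0,1)$,
\[
\lim_n\Pw_n(\alpha)=\Pw(\alpha,h)<\Pk(\alpha,h).
\]
\end{theorem}

\begin{proof}
\emph{Attainability.} For $f\in C_c$ with $\|f\|=1$, the test $I(W_n(f)>z_a)$ has the form \eqref{lin}. Its size tends to $a$, and by \eqref{couple} its power tends to $E\Phi(h\mu(f)-z_a)$. Such functions suffice in \eqref{G}, since we may replace $f$ by $|f|/\|f\|$ and then approximate. Mixtures of these tests, with a vanishing correction of the size, give $\liminf_n\Pw_n(\alpha)\ge\Pw(\alpha,h)$.

\emph{Reduction to independent summands.} Let $\zeta$ be standard normal and independent of $W$. For $\|f\|\le1$ and $z\in[-\infty,\infty]$, put
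\[
\psi_{f,z}(W)=\Pr\big(W(f)+(1-\|f\|^2)^{1/2}\zeta>z\mid W\big).
\]
In the limit experiment this test has size $\Phi(-z)$ and power $E\Phi(h\mu(f)-z)$. Let $a\mapsto\kappa+\lambda a$ be a supporting line of the nondecreasing concave function $\Pw(\cdot,h)$ at $\alpha$. Then $\lambda\ge0$ and
\begin{equation}\label{support}
E[\psi_{f,z}(Z_h-\lambda)]\le\kappa\quad\text{for all }f,z .
\end{equation}
For the upper bound it is enough to show that every sequence \eqref{lin} satisfies
\begin{equation}\label{goal}
\limsup_nE_0[\phi_n(L_n-\lambda)]\le\kappa .
\end{equation}
Indeed, the bound is then uniform over such tests and passes to convex combinations.

Choose a cylinder function with $\|Z_h-\Psi(W)\|\le\delta$. Regard $\Psi$ as a function on $\R^k$, and put $V_n=(W_n(f_1),\dots,W_n(f_k))$. Fix $d\ge2$ and let $N=\lfloor n/d\rfloor$. Divide the rows into the blocks $\{l,l+N,\dots,l+(d-1)N\}$, $l\le N$, and fewer than $d$ singletons. Let $\cF$ record the unordered set of values of $S$ on each block. Under the null hypothesis, given $\cF$, the arrangements within blocks are independent and uniform.

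Call a cell $x=(i,j)$ \emph{available} if $j$ is one of the values of the block of $i$ and $\hat x$ lies in the support of one of $f_1,\dots,f_k$. For large $n$, two available cells of a block lie in different columns, and only $O(\sqrt n)$ columns are possible. The expected number of blocks with two or more available cells is therefore $O(1)$. A block of size $d$ with exactly one available cell occupies it with conditional probability $1/d$. Hence, in $L^1$,
\begin{align*}
\cov\big(W_n(f_p),W_n(f_q)\mid\cF\big)
&=\Big(1-\frac1d\Big)E_0\Big[n^{-1/2}\sum_{x\in\cR}f_p(\hat x)f_q(\hat x)\Bigm|\cF\Big]+o(1)\\
&\to\Big(1-\frac1d\Big)I(p=q),
\end{align*}
where we used \eqref{clt} for $f_pf_q$. By the decomposition of variance, $E_0|E_0(V_n\mid\cF)|^2\to k/d$. Thus the conditional covariance matrix of
\[
V_n'=(1-1/d)^{-1/2}\big(V_n-E_0(V_n\mid\cF)\big)
\]
tends to the identity in probability, and $\limsup_nE_0|V_n-V_n'|\le2\sqrt{k/d}$. We claim that
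\begin{equation}\label{claim}
E_0[\phi_n(\Psi(V_n')-\lambda)\mid\cF]\le\kappa+\delta+o_P(1).
\end{equation}
By \eqref{approx}, this implies \eqref{goal} on letting first $d\to\infty$ and then $\delta\to0$.

\emph{Proof of the claim.} It suffices to work along a deterministic sequence of values of $\cF$ for which the covariance matrix of $V_n'$ tends to the identity. We may pass to subsequences. We adapt the critical index argument for Boolean threshold functions \cite{Ser}.

The statistic $\nu_n$ is now a sum of independent block contributions. Order the blocks so that their standard deviations satisfy $\sigma_1\ge\sigma_2\ge\cdots$, and put $\tau_l^2=\sum_{j\ge l}\sigma_j^2$. Each atom of a contribution has mass at least $1/d!$, so the $l$th contribution is within $\sqrt{d!}\,\sigma_l$ of its mean. Let $\ell=\lfloor n^{1/8}\rfloor$ and $\varepsilon=1/\log n$. Any $2\ell$ blocks contribute only $O(n^{-1/8})$ to $V_n'$.

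Suppose first that $\sigma_l\le\varepsilon\tau_l$ for some $l\le2\ell$. Call the blocks before $l$ the head, and the others the tail. If $\tau_l=0$, then $\phi_n$ depends only on the head. Otherwise, by Lindeberg's theorem, the standardized tail of $\nu_n$ and the tail of $V_n'$ converge jointly along a subsequence. The limit has the law of
\[
\big(W(f)+(1-\|f\|^2)^{1/2}\zeta,\ W(f_1),\dots,W(f_k)\big)
\]
for some $f$ in the span of $f_1,\dots,f_k$ with $\|f\|\le1$. Given the head, $\phi_n$ compares the standardized tail with a threshold $z$. The first limiting variable has a continuous law, so the conditional expectation of $\phi_n(\Psi(V_n')-\lambda)$ is $E[\psi_{f,z}(\Psi(W)-\lambda)]+o(1)$, uniformly in $z$. By \eqref{support} this is at most $\kappa+\delta+o(1)$.

Suppose next that $\sigma_l>\varepsilon\tau_l$ for all $l\le2\ell$, and let the head consist of the first $2\ell$ blocks. Then
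\[
\tau_{2\ell+1}\le(1-\varepsilon^2)^{\ell/2}\sigma_\ell/\varepsilon=o(\sigma_\ell).
\]
Each of the first $\ell$ contributions has range at least $2\sigma_\ell$, and so gives mass at most $1-1/d!$ to any interval of length $\sigma_\ell$. By the Kolmogorov--Rogozin inequality \cite{Rog}, a sum of $\ell$ such independent variables gives mass $O(\sqrt{d!/\ell})$ to any such interval. The same bound holds for the sum over the head. Replacing the tail of $\nu_n$ by its mean therefore changes $\phi_n$ with probability $o(1)$.

It remains to consider a test that depends only on the head. It is independent of the tail of $V_n'$, which is asymptotically standard normal. The required bound then follows from \eqref{support} with $z=\pm\infty$. This proves \eqref{claim}.

\emph{Strict inequality.} Let $c=q_h(1-\alpha)>0$. Then
\[
\Pk(\alpha,h)=c\alpha+E(Z_h-c)^+,\qquad
\Pw(\alpha,h)\le c\alpha+\sup_{f,z}E[\psi_{f,z}(Z_h-c)].
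\]
If $f^{(j)}\to f$ weakly and $z^{(j)}\to z$ in $[-\infty,\infty]$, then $E[\psi_{f^{(j)},z^{(j)}}X]\to E[\psi_{f,z}X]$ for cylinder functions $X$, because the Gaussian covariances converge. By density this holds for all integrable $X$. So the supremum is attained, say by $\psi=\psi_{f,z}$.

If the two envelopes were equal, we would have $\psi=1$ on $\{Z_h>c\}$ and $\psi=0$ on $\{Z_h<c\}$ almost surely. By Lemma \ref{shift}(b,c), for large $N$ there is positive probability that $Z_h(W)<c$ while both $Z_h(W\pm Ng)$ exceed $c$. Shifts by $\pm Ng$ preserve null sets, so on this event $\psi(W)=0$ and $\psi(W+Ng)=\psi(W-Ng)=1$. This is impossible, because $\psi$ is a monotone function of $W(f)$.
\end{proof}

\begin{example}
As $h\to0$, we have $Z_h=1+hW(\varphi_1)+O(h^2)$ in $L^2$. Both envelopes are therefore $\alpha+h\|\varphi_1\|\Phi'(z_\alpha)+O(h^2)$, and the weight function $\varphi_1/\|\varphi_1\|$ is optimal to first order. For the Cuadras--Aug\'e family it corresponds to the scores
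\[
a_n(i,S_i)=\sqrt{\frac{t_i}{1-t_i}}\,
\exp\Big\{-\frac{(S_i-i)^2}{4nt_i(1-t_i)}\Big\},\qquad t_i=\frac i{n+1}.
\]
Like the best weights found in \cite{SDA}, they favour the upper ranks. However, they reward only rank differences of order $\sqrt n$.
\end{example}

\subsection{Pitman Efficiency at Small Levels}

Fix a power $\gamma\in(0,1)$. Let $h^{\rm rank}$ and $h^{\rm wrc}$ be the infima of the $h$ for which $\Pk(\alpha,h)\ge\gamma$ and $\Pw(\alpha,h)\ge\gamma$, respectively. Since $n=(h/\theta)^{4/3}$, we define the Pitman efficiency of the best WRC test relative to the best rank test as the corresponding ratio of sample sizes,
\[
ARE(\alpha,\gamma)=(h^{\rm rank}/h^{\rm wrc})^{4/3}.
\]

\begin{theorem}\label{eff}
For fixed $\gamma$, as $\alpha\to0$,
\[
h^{\rm rank}\sim\Big(\frac{24\log(1/\alpha)}{\int_0^1w^4\,dt}\Big)^{1/4},\qquad
h^{\rm wrc}\asymp\big(\log(1/\alpha)\big)^{1/2}.
\]
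Hence $ARE(\alpha,\gamma)\asymp(\log(1/\alpha))^{-1/3}$. For the Cuadras--Aug\'e family, $h^{\rm rank}\sim(120\log(1/\alpha))^{1/4}$.
\end{theorem}

\begin{proof}
For $s>0$, Markov's inequality gives $G_h(a)\le h\|\varphi_1\|/s+\Phi(s-z_a)$. The right side is concave in $a$, so it also bounds $\Pw(a,h)$. Taking $s=z_\alpha/2$ shows that $h^{\rm wrc}/z_\alpha$ is bounded away from zero. Conversely, take $f>0$ with $\|f\|=1$, and $s>0$ with $\Pr(\mu(f)>s)>\gamma$. Then $h=2z_\alpha/s$ gives $G_h(\alpha)\ge\gamma$ for small $\alpha$. Since $z_\alpha^2\sim2\log(1/\alpha)$, the assertion on $h^{\rm wrc}$ follows.

For $h^{\rm rank}$ we show that, under the alternative of the limit experiment,
\begin{equation}\label{lln}
h^{-4}\log Z_h\to\mathcal I(w):=\frac1{24}\int_0^1w^4\,dt
\quad\text{in probability as }h\to\infty .
\end{equation}
We begin with two observations.

First, suppose that an experiment with likelihood ratio $Z'$ is obtained by randomization from one with likelihood ratio $Z$. Under the alternative, the event $\{Z'>xZ\}$ has probability $E_0[ZI(Z<Z'/x)]\le1/x$. Thus upper bounds in \eqref{lln} pass from $Z$ to $Z'$, and lower bounds pass from $Z'$ to $Z$. Multiplying $hw(t)$ by a function $\varrho(t)\in[0,1]$ is such a randomization: replace $Y$ by $\varrho Y+(1-\varrho^2)^{1/2}W'$, with an independent white noise $W'$. In particular $\Pk(\alpha,h)$ is nondecreasing in $h$.

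Second, \eqref{mom} and Markov's inequality, with $p$ close to $1$ on either side, show that $T^{-1}\log\cZ_T\to1/12$ in probability under the measure with density $\cZ_T$. Suppose that $w$ is constant on each interval $((j-1)/d,j/d)$ and that the values of the path at the times $j/d$ are fixed and known. The likelihood ratio is then a product of $d$ independent factors of the form \eqref{scale}, so \eqref{lln} holds in that experiment.

Let $\underline w\le w\le\overline w$ be the lower and upper step functions for this partition. Our experiment is a randomization of the one with $\overline w$ in which the values $b(j/d)$ are revealed. Letting $d\to\infty$ gives the upper bound in \eqref{lln}.

For the lower bound, consider the \emph{pinned} experiment with $\underline w$, in which the path is conditioned to vanish at all times $j/d$. Let $Z^\circ$ be its likelihood ratio. Fix $\eta<1/(2d)$, let $O$ be the set of times within $\eta$ of some $j/d$, and let $Z^{\rm in}$ be the likelihood ratio of the data at times outside $O$. Given those data, $Z^\circ/Z^{\rm in}$ is the likelihood ratio of the remaining data. By the Markov property it is a mixture of products of $2d$ independent factors \eqref{scale}, each with $T\le h^4\|w\|_\infty^4\eta/2$. Its conditional mean under the alternative is its second moment under the null. By Jensen's inequality and \eqref{mom}, this is at most $\exp(d\eta\|w\|_\infty^4h^4)$ for large $h$. So for
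\[
a<\mathcal I(\underline w)-d\eta\|w\|_\infty^4,
\]
the event $\Omega_h=\{Z^{\rm in}>e^{ah^4}\}$ has probability tending to one under the pinned alternative. Its null probability is at most $e^{-ah^4}$.

Outside $O$, the law of $b$ is absolutely continuous with respect to that of the pinned path, and neither law depends on $h$. Hence $\Omega_h$ also has probability tending to one under the unpinned alternative with $\underline w$. For $a'<a$, the likelihood ratio of that experiment is therefore at most $e^{a'h^4}$ with alternative probability at most $o(1)+e^{(a'-a)h^4}$. The first observation transfers this bound to $w$. Letting $\eta\to0$ and then $d\to\infty$ completes the proof of \eqref{lln}.

Finally, let $Q_h$ denote the alternative law. For every $c>0$,
\[
Q_h(Z_h>1/\alpha)\le\Pk(\alpha,h)\le Q_h(Z_h>c)+c\alpha .
\]
By \eqref{lln}, the power tends to one if $h^4\mathcal I(w)=(1+\delta)\log(1/\alpha)$. Taking $c=\alpha^{-1+\delta/2}$, we see that it tends to zero if $h^4\mathcal I(w)=(1-\delta)\log(1/\alpha)$. Monotonicity in $h$ finishes the proof.
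\end{proof}

\section{More Than Two Rankings}

Now let $m\ge3$ and $\theta=h/n$. Let $\Lambda_2$, $\Lambda_3$ and $\Lambda_+$ be the sums of $\lambda_J$ over $|J|=2$, $|J|=3$ and $|J|\ge4$. If the margins are known, the likelihood ratio of the original data under \eqref{model} equals $(1-\theta\Lambda)^n$ almost surely under the null. The best power then tends to
\begin{equation}\label{oracle}
1-(1-\alpha)e^{-h\Lambda}.
\end{equation}

Put $\mathcal E_J=[0,1]^{m-|J|+1}\times\R^{|J|-1}$. Let $\mathcal E$ be the disjoint union of the $\mathcal E_J$ with $|J|=3$, and let $\mathcal N$ be a Poisson process of unit intensity on $\mathcal E$. For $\mathbf J=(J_1,\dots,J_r)$, let $g_{\mathbf J}$ be $\prod_l\lambda_{J_l}$ times the density of \eqref{lim}. Let $g_r$ be the function on $\mathcal E^r$ that equals $g_{\mathbf J}$ on $\prod_l\mathcal E_{J_l}$. Define
\[
\widetilde Z_h=e^{-h\Lambda_3}\Big(1+\sum_{r\ge1}\frac{h^r}{r!}
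\sum_{\substack{z_1,\dots,z_r\in\mathcal N\\ \text{distinct}}}g_r(z_1,\dots,z_r)\Big).
\]
Since $\int g_r=\Lambda_3^r$, this variable has mean one. For the trivariate Fr\'echet mixture it is the partition function of a planar Brownian bridge in Poisson noise, of the kind constructed by Berger and Lacoin \cite{BL}.

\begin{theorem}\label{many}
Let $m\ge3$ and $\theta=h/n$. Under independence, $L_n\Rightarrow e^{-h\Lambda_+}\widetilde Z_h$. If $\widetilde q_h$ is the quantile function of $\widetilde Z_h$, then
\[
\Pk_n(\alpha)\longrightarrow1-e^{-h\Lambda_+}\int_0^{1-\alpha}\widetilde q_h(u)\,du .
\]
The integral equals $1-\alpha$ if $\Lambda_3=0$. Otherwise it lies strictly between $(1-\alpha)e^{-h\Lambda_3}$ and $1-\alpha$.
\end{theorem}

\begin{proof}
Jitter the points of $\cR$. For fixed $\mathbf J$ and integrable $g$, put
\[
U_n^{\mathbf J}(g)=\prod_{l=1}^rn^{(|J_l|-3)/2}
\sum_{\substack{x_1,\dots,x_r\in\cR\\ \text{distinct}}}g\big(\chi_{J_1}(x_1),\dots,\chi_{J_r}(x_r)\big).
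\]
The Jacobian of $\chi_J$ and the inclusion probability $(n)_r^{1-m}$ give
\begin{equation}\label{contr}
E_0|U_n^{\mathbf J}(g)|\le(1+o(1))\|g\|_1,
\end{equation}
uniformly in $g$. Split \eqref{LR} according to the number $r$ of shocked items and their types. By Lemma \ref{local} and \eqref{contr}, the term belonging to $\mathbf J$ differs by $o(1)$ in $L^1$ from
\begin{equation}\label{term}
e^{-h\Lambda}\frac{h^r}{r!}U_n^{\mathbf J}(g_{\mathbf J}).
\end{equation}
The terms with $r>r_0$ have total null expectation $\Pr(|A|>r_0)\le h\Lambda/r_0$. It is therefore enough to find the joint limit of finitely many terms \eqref{term}.

For a bounded box $H\subset\mathcal E_J$, let $N_J(H)$ count the points $x\in\cR$ with $\chi_J(x)\in H$. Its null mean is asymptotic to $n^{(3-|J|)/2}|H|$. If $|J|\ge4$, the count is zero with probability tending to one. If $|J|=2$, its second factorial moment is at most $1+o(1)$ times its squared mean, so $n^{-1/2}N_J(H)\to|H|$ in probability. If $|J|=3$, the counts converge jointly to those of $\mathcal N$. To see this, note that the expected number of points counted under two different triples is $O(n^{-1/2})$. Also, tuples of cells in which two cells share a coordinate form a vanishing fraction of the tuples in the boxes. The formula $(n)_k^{1-m}$ then gives convergence of all mixed factorial moments to the Poisson ones.

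We can approximate $g_{\mathbf J}$ in $L^1$ by linear combinations of indicators of products $H_1\times\dots\times H_r$ of bounded boxes. The points of $[0,1]^m$ described by the parameters $(t_l,v_l)$ are distinct on an open set of full measure. So we may require that the sets of such points described by $H_1,\dots,H_r$ have disjoint closures. For large $n$ the condition of distinctness is then automatic, and $U_n^{\mathbf J}$ of the indicator is $\prod_ln^{(|J_l|-3)/2}N_{J_l}(H_l)$.

By \eqref{contr} and the corresponding bound for $\mathcal N$, the variables $U_n^{\mathbf J}(g_{\mathbf J})$ converge jointly. The limit is zero if some $|J_l|\ge4$. Otherwise it is obtained by integrating $g_{\mathbf J}$ over the arguments with $|J_l|=2$ and summing the other arguments over distinct points of $\mathcal N$. In the sum of the terms \eqref{term}, the integrated arguments contribute the factor $e^{h\Lambda_2}$. The result is $e^{-h\Lambda_+}\widetilde Z_h$, and \eqref{NP} gives the power.

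If $\Lambda_3=0$, then $\widetilde Z_h=1$. If $\Lambda_3>0$, the set $\{g_1>0\}$ has infinite measure, so $\widetilde Z_h>e^{-h\Lambda_3}$ almost surely. In that case $\widetilde Z_h$ is also unbounded, and hence not constant. These two facts give the strict inequalities.
\end{proof}

\begin{example}
For the Fr\'echet mixture there are three regimes. With two rankings, the envelope is given by the KPZ law at the scale $n^{-3/4}$. With three, ranks have nontrivial power at the scale $1/n$, but strictly less than \eqref{oracle}. With four or more, they attain \eqref{oracle}. For the $m$-variate Cuadras--Aug\'e family, a beta integral gives $\sum_{|J|=s}\lambda_J=1/s$. Theorem \ref{many} then applies with $\Lambda_3=1/3$ and $\Lambda_+=\sum_{s=4}^m1/s$.
\end{example}

\section{Discussion}

Against smooth alternatives, an asymptotically optimal rank test is obtained by choosing the right weights. Against a common shock, we have found both the optimal power and the power of the best weighting, and the second is always smaller. Weights concentrated within $\sqrt n$ of the diagonal reach the correct rate. Only a statistic that is not of the linear form \eqref{lin} can reach the envelope, and for the Cuadras--Aug\'e family the optimal statistic is computable in quadratic time.

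The results are asymptotic. In particular, the limits in $h$ and $\alpha$ are taken after $n\to\infty$. For the bivariate Cuadras--Aug\'e family the law of $Z_h$ is specified by the series \eqref{Z}, and we do not know a closed formula like \eqref{airy}. It would also be useful to know whether $G_h$ is concave, in which case randomization between weightings would never be needed.

\end{document}
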